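\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vm}{\underline{v}}
\newcommand{\Lv}{\mathcal{L}}

\begin{document}

\title[Sharp convergence of a modified PRP-type method]{Sharp global convergence of a modified Polak-Ribi\`{e}re-Polyak type conjugate gradient method for vector optimization without Lipschitz continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

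{\small\noindent{\bf Abstract.}
In this paper, we study the modified Polak-Ribi\`{e}re-Polyak type conjugate gradient method of Bai, Chen and Liu, whose stationarity measure is known to have lower limit zero when the Jacobian is Lipschitz continuous. We prove this for continuously differentiable objectives and arbitrary ordering cones, assuming only a weak lower bound on the objective. We then determine what can replace the lower limit. With Wolfe stepsizes and bounded iterates, the smallest stationarity measure among any $N$ consecutive iterates is asymptotically at most $\omega(D/(N+1))$, where $\omega$ is the modulus of continuity of the Jacobian and $D$ is the diameter of the set of accumulation points. In the Lipschitz case this bound is optimal for every $N$, including its constant. With Armijo stepsizes every accumulation point is critical, and for convex problems the iterates converge to a weak Pareto point whenever some point dominates them all. Complexity bounds are given for both stepsize strategies.

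\noindent{\bf Keywords.} Vector optimization; Conjugate gradient method; Line search strategy; Non-Lipschitz Jacobian; Pareto critical point}

\section{Introduction}

We begin with the minimization of a single continuously differentiable function $f:\R^n\to\R$. Writing $g^k=\nabla f(x^k)$, a nonlinear conjugate gradient method takes the steps
\begin{equation*}
x^{k+1}=x^k+\alpha_kd^k,\qquad d^0=-g^0,\qquad d^k=-g^k+\beta_kd^{k-1}\quad(k\geq1),
\end{equation*}
where $\alpha_k>0$ comes from a line search. Two classical parameters matter here:
\begin{align*}
&\text{Fletcher-Reeves (FR) \cite{FR}:}&&\beta_k=\|g^k\|^2/\|g^{k-1}\|^2;\\
&\text{Polak-Ribi\`{e}re-Polyak (PRP) \cite{PR}:}&&\beta_k=\langle g^k,g^k-g^{k-1}\rangle/\|g^{k-1}\|^2.
\end{align*}
The PRP method may cycle without approaching a stationary point \cite{Powell}. Gilbert and Nocedal \cite{GN} proved that its nonnegative truncation, PRP+, satisfies $\liminf_k\|g^k\|=0$ under sufficient descent and the Wolfe conditions, if the level set is bounded and the gradient is Lipschitz continuous. Such a conclusion does not say how soon a small gradient appears, how often it reappears, or where the accumulation points lie.

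We study these questions for the vector optimization problem
\begin{equation}\label{vop}
\text{minimize}_K\quad F(x),\qquad x\in\R^n.
\end{equation}
Here $F:\R^n\to\R^m$ is of class $C^1$, and $\R^m$ is ordered by a closed, convex and pointed cone $K$ with nonempty interior. The choice $K=\R^m_+$ gives multiobjective optimization. Descent methods for \eqref{vop} replace the negative gradient by the steepest descent direction $v(x)$ of \cite{GS}, which vanishes exactly at the critical points.

Conjugate gradient methods for \eqref{vop} originate with Lucambio P\'{e}rez and Prudente \cite{LP18}. Starting from the scalar method of \cite{HZC}, Bai, Chen and Liu \cite{BCL} introduced a modified PRP-type (MPRP) method whose directions have sufficient descent for any stepsizes. Their main result \cite[Theorems 4.1 and 4.2]{BCL} is that
\begin{equation}\label{liminf}
\liminf_{k\to\infty}\|v(x^k)\|=0
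\end{equation}
with Wolfe or Armijo stepsizes. It assumes that $K$ is finitely generated, that the Jacobian $JF$ is Lipschitz continuous near the level set, and that nonincreasing sequences of objective values are bounded below.

Two recent developments are closest to our work. First, \cite[Theorem 5.1]{LP26} gives \eqref{liminf} for general cones, under sufficient descent and the Wolfe conditions, for all parameters between zero and the FR parameter. This covers the MPRP method with Wolfe stepsizes, but it still requires a Lipschitz Jacobian. Second, Liu et al.\ \cite{LCLSY} obtain a full limit for $C^1$ objectives with a compact level set, and $O(\varepsilon^{-2})$ complexity under a Lipschitz condition. They do so by shrinking the parameter so that $\|d^k\|$ is at most a fixed multiple of the stationarity measure. A cap of this kind was used for scalar non-Lipschitz problems in \cite{LNZ}. Rates of order $k^{-1/2}$ are also known for multiobjective steepest descent \cite{FVV} and memory gradient methods \cite{CYZ}. The MPRP method has no such cap, and $\|d^k\|/\|v(x^k)\|$ can be unbounded.

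We strengthen the result of \cite{BCL} without changing the algorithm. We first remove the assumptions on $K$ and $JF$ and weaken the lower bound (Theorem \ref{t:global}); the level set may be unbounded. For a $\nu$-H\"older Jacobian we obtain the complexity $O(\varepsilon^{-1-1/\nu})$ (Theorem \ref{t:rate}). Our main result (Theorem \ref{t:window}) states that bounded iterates with Wolfe stepsizes satisfy
\begin{equation}\label{main}
\limsup_{k\to\infty}\ \min_{0\leq j<N}\|v(x^{k+j})\|\leq\omega\Big(\frac{D}{N+1}\Big)\qquad\text{for every }N\geq1,
\end{equation}
where $D$ is the diameter of the set of accumulation points and $\omega$ is the modulus of continuity of $JF$ on that set. Thus, for each $\varepsilon>0$, the indices with $\|v(x^k)\|<\varepsilon$ have bounded gaps. For an $L$-Lipschitz Jacobian we get the bound $LD/(N+1)$, which is optimal for every $N$ and all algorithmic parameters (Theorem \ref{t:sharp}). The proof of \eqref{main} shows that every accumulation point lies on a segment joining critical accumulation points, and this part also applies to PRP+. With Armijo stepsizes we prove that every accumulation point is critical, that $\sum_k\|v(x^k)\|^2<\infty$ under the assumptions of \cite{BCL}, and that the iterates converge on convex problems whenever some point dominates them all (Theorems \ref{t:armijo} and \ref{t:convex}).

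Section 2 fixes the notation. Section 3 recalls the method and derives its basic estimates. Section 4 contains the convergence theorems, and Section 5 gives examples showing their sharpness. Section 6 concludes the paper.

\section{Preliminaries}

We use the Euclidean inner product and norm. We write $y\preceq_Ky'$ if $y'-y\in K$, and $y\prec_Ky'$ if $y'-y\in\operatorname{int}(K)$. A point $x$ is a \emph{$K$-weak Pareto point} if no $z$ satisfies $F(z)\prec_KF(x)$. A vector $d$ is a \emph{$K$-descent direction} at $x$ if $JF(x)d\prec_K0$. If there is no such direction, then $x$ is \emph{$K$-Pareto critical}, or simply \emph{critical}.

Fix a compact set $C$ of unit vectors such that $\operatorname{cone}(\operatorname{conv}(C))$ is the positive polar cone of $K$. For $K=\R^m_+$ we take the canonical basis. Define
\begin{equation*}
\phi(y)=\max_{w\in C}\langle w,y\rangle,\qquad h(x,d)=\phi(JF(x)d),\qquad \|A\|_C=\max_{w\in C}\|A^\top w\|.
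\end{equation*}
The function $\phi$ is sublinear and nondecreasing for $\preceq_K$. Moreover, $y\preceq_K0$ if and only if $\phi(y)\leq0$, and $y\prec_K0$ if and only if $\phi(y)<0$; see \cite{GS}. The definitions give
\begin{equation}\label{hlip}
|h(x,d)-h(y,d)|\leq\|JF(x)-JF(y)\|_C\,\|d\|.
\end{equation}

\begin{remark}
Lipschitz and H\"older constants of $JF$ always refer to $\|\cdot\|_C$, which does not exceed the operator norm. For $K=\R^m_+$, the Jacobian is $L$-Lipschitz exactly when the gradient of each objective is $L$-Lipschitz.
\end{remark}

The steepest descent direction is
\begin{equation*}
v(x)=\mathop{\arg\min}_{d\in\R^n}\Big\{h(x,d)+\frac12\|d\|^2\Big\}.
\end{equation*}

\begin{lemma}[\cite{GS}; see {\cite[Lemma 2.2]{LP26}}]\label{l:v}
The map $v$ is continuous, and $v(x)=0$ if and only if $x$ is critical. Furthermore, $h(x,v(x))=-\|v(x)\|^2$ and $-v(x)\in JF(x)^\top\operatorname{conv}(C)$.
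\end{lemma}

It follows that $-v(x)$ is the element of least norm in $JF(x)^\top\operatorname{conv}(C)$, and that
\begin{equation}\label{hv}
-h(x,d)\leq\langle v(x),d\rangle\qquad\text{for all }d\in\R^n.
\end{equation}
Hence $\|v(x)\|=\max_{\|d\|\leq1}(-h(x,d))$, and \eqref{hlip} yields
\begin{equation}\label{vlip}
\big|\|v(x)\|-\|v(y)\|\big|\leq\|JF(x)-JF(y)\|_C.
\end{equation}

\section{The modified PRP-type conjugate gradient method and its properties}

In this section, we recall the method of \cite{BCL} and prove the estimates on which our analysis rests. We abbreviate $v^k=v(x^k)$.

\begin{algorithm}\label{alg}{\bf[MPRP method \cite{BCL}]}
\begin{enumerate}
\item[Step 1.] Take $x^0\in\R^n$, $\mu>2$, $0<\rho<\sigma<1$ and $0<\delta<1$. Put $k=0$.
\item[Step 2.] Compute $v^k$, and stop if $v^k=0$.
\item[Step 3.] Put $d^0=v^0$ if $k=0$. Otherwise put $d^k=v^k+\beta_kd^{k-1}$, where
\begin{equation}\label{beta}
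\beta_k=\frac{\|v^k\|^2\big(|h(x^{k-1},v^k)|+h(x^{k-1},v^k)\big)}{\mu\,|h(x^{k-1},v^k)|\max\{|h(x^k,d^{k-1})|,\|v^{k-1}\|^2\}}.
\end{equation}
\item[Step 4.] Find $\alpha_k>0$ by one of the line searches below.
\item[Step 5.] Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and go to Step 2.
\end{enumerate}
\end{algorithm}

\begin{remark}
By Lemma \ref{l:v}, \eqref{beta} is formula (3.2) of \cite{BCL}. It reads $0/0$ when $h(x^{k-1},v^k)=0$, and we then set $\beta_k=0$.
\end{remark}

Fix $e\in\operatorname{int}(K)$ with $\phi(e)\leq1$, and let $\bar\rho=\rho\min_{w\in C}\langle w,e\rangle>0$. Both line searches use the inequality
\begin{equation}\label{dec}
F(x^k+\alpha d^k)\preceq_KF(x^k)+\rho\alpha h(x^k,d^k)e.
\end{equation}

\subsection*{Standard Wolfe line search}
The stepsize $\alpha_k$ is any $\alpha>0$ satisfying \eqref{dec} and
\begin{equation}\label{curv}
h(x^k+\alpha d^k,d^k)\geq\sigma h(x^k,d^k).
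\end{equation}
It is a \emph{strong} Wolfe stepsize if also $|h(x^k+\alpha d^k,d^k)|\leq\sigma|h(x^k,d^k)|$.

\subsection*{Armijo line search}
With $\tau_k=-h(x^k,d^k)/\|d^k\|^2$, the stepsize $\alpha_k$ is the largest of the numbers $\tau_k,\delta\tau_k,\delta^2\tau_k,\dots$ that satisfies \eqref{dec}.

\medskip
Let $\Lv=\{x: F(x)\preceq_KF(x^0)\}$. We use the notation
\begin{gather*}
s^k=x^{k+1}-x^k,\qquad u^k=\frac{d^k}{\|d^k\|},\qquad a_k=-h(x^k,u^k),\\
\vm_k=\min_{0\leq j\leq k}\|v^j\|,\qquad J_k=\|JF(x^k)-JF(x^{k-1})\|_C.
\end{gather*}
Note that $\tau_k\|d^k\|=a_k$, so Armijo steps satisfy $\|s^k\|\leq a_k$.

Our first proposition holds for any descent direction. Its existence part follows the argument of \cite[Proposition 2.3]{LP26}.

\begin{proposition}\label{p:step}
Suppose that $\phi\circ F$ is bounded below, $x^k\in\Lv$ and $h(x^k,d^k)<0$. Then both line searches admit a stepsize. Moreover, there is $y^k\in\Lv$ such that, for either of them,
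\begin{equation}\label{step}
\|JF(y^k)-JF(x^k)\|_C\geq(1-\sigma)a_k,\qquad \|s^k\|\geq\min\{a_k,\delta\|y^k-x^k\|\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar\alpha\in(0,\infty]$ be the infimum of the $\alpha>0$ satisfying \eqref{curv}. For finite $\alpha\in[0,\bar\alpha]$ and $w\in C$, integration gives
\begin{equation*}
\langle w,F(x^k+\alpha d^k)-F(x^k)\rangle\leq\sigma\alpha h(x^k,d^k)\leq\rho\alpha h(x^k,d^k)\langle w,e\rangle.
\end{equation*}
The first inequality and the lower bound on $\phi\circ F$ force $\bar\alpha<\infty$. The second shows that \eqref{dec} holds on $[0,\bar\alpha]$. Thus $\bar\alpha$ is a Wolfe stepsize and backtracking terminates.

Put $y^k=x^k+\bar\alpha d^k\in\Lv$. The first part of \eqref{step} follows from \eqref{curv} at $\bar\alpha$ and \eqref{hlip}. Every Wolfe stepsize is at least $\bar\alpha$, and an Armijo stepsize satisfies $\alpha_k=\tau_k$ or $\alpha_k/\delta>\bar\alpha$. This gives the second part.
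\end{proof}

As in the classical analysis of the FR method \cite{AB}, we rescale the directions. Put
\begin{equation*}
p^k=\frac{d^k}{\|v^k\|^2},\qquad \eta=\frac2\mu,\qquad c=1-\eta.
\end{equation*}
Then $\beta_k=\eta_k\|v^k\|^2/\|v^{k-1}\|^2$, and Step 3 becomes
\begin{equation}\label{rec}
p^k=\frac{v^k}{\|v^k\|^2}+\eta_kp^{k-1},\qquad
\eta_k=\begin{cases}\dfrac{\eta}{\max\{1,|h(x^k,p^{k-1})|\}},&h(x^{k-1},v^k)>0,\\[2mm]0,&\text{otherwise.}\end{cases}
\end{equation}
We also need the vector PRP parameter of \cite{LP18}. By \eqref{hlip}, it satisfies
\begin{equation}\label{prp}
\beta_k^{PRP}=\frac{h(x^{k-1},v^k)-h(x^k,v^k)}{\|v^{k-1}\|^2}\leq\frac{J_k\|v^k\|}{\|v^{k-1}\|^2}.
\end{equation}
Part (i) of the next result is \cite[Proposition 3.3]{BCL}.

\begin{proposition}\label{p:dir}
For arbitrary stepsizes, the directions of Algorithm \ref{alg} satisfy:
\begin{enumerate}
\item[\rm(i)] $h(x^k,d^k)\leq-c\|v^k\|^2$;
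\item[\rm(ii)] $\|p^k\|\leq1/(c\,\vm_k)$ and $a_k\geq c^2\vm_k$;
\item[\rm(iii)] $\|v^k\|\leq\max\{a_k,J_k\}$ and $0\leq\beta_k\leq\max\{\beta_k^{PRP},0\}$ for $k\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $h(x^0,p^0)=-1$. For $k\geq1$, sublinearity and \eqref{rec} give $h(x^k,p^k)\leq-1+\eta_kh(x^k,p^{k-1})\leq-c$.

(ii) Iterating \eqref{rec}, we get $\|p^k\|\leq\sum_{j=0}^k\eta^{k-j}/\|v^j\|\leq1/(c\,\vm_k)$. Hence $a_k=-h(x^k,p^k)/\|p^k\|\geq c^2\vm_k$.

(iii) If $\beta_k=0$, then $a_k=\|v^k\|$. If $\beta_k>0$, then $h(x^{k-1},v^k)>0$, so $\beta_k\leq\|v^k\|^2/\|v^{k-1}\|^2<\beta_k^{PRP}$. Now \eqref{prp} gives $\|v^k\|<J_k$.
\end{proof}

\section{Global convergence of the modified PRP-type method}

If Algorithm \ref{alg} stops, it has found a critical point. We therefore suppose that $v^k\neq0$ for all $k$. The first assumption below is in force throughout this section. The second is used only where it is mentioned.

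\begin{assumption}\label{A}
The function $\phi\circ F$ is bounded below.
\end{assumption}

\begin{assumption}\label{B}
There are $L>0$ and $\nu\in(0,1]$ such that $\|JF(x)-JF(y)\|_C\leq L\|x-y\|^\nu$ for all $x,y\in\Lv$.
\end{assumption}

\begin{remark}
Assumption 2 of \cite{BCL} asks that every $K$-nonincreasing sequence in $F(\Lv)$ be bounded below. It implies Assumption \ref{A}. Indeed, if $\phi(F(z^j))\to-\infty$, then a subsequence of $\{F(z^j)\}$ lies in $F(\Lv)$, is $K$-nonincreasing, and has no lower bound. For $K=\R^m_+$, Assumption \ref{A} holds as soon as one objective is bounded below. Assumption 1 of \cite{BCL} implies Assumption \ref{B} with $\nu=1$.
\end{remark}

The following result takes the place of Zoutendijk's condition. Put
\begin{equation*}
\Delta_k=a_k\|s^k\|=-\alpha_kh(x^k,d^k),\qquad \Delta=\big(\phi(F(x^0))-\inf\phi\circ F\big)/\bar\rho.
\end{equation*}

\begin{proposition}\label{p:Z}
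For any $K$-descent directions and either line search, $\sum_k\Delta_k\leq\Delta$. Moreover, $a_k\to0$ along every subsequence on which $\{x^k\}$ is bounded. If $JF$ is uniformly continuous on $\Lv$, then $a_k\to0$ along the whole sequence.
\end{proposition}

\begin{proof}
Applying $\phi$ to \eqref{dec} gives $\phi(F(x^{k+1}))\leq\phi(F(x^k))-\bar\rho\Delta_k$, and the first claim follows by summation. Suppose that $a_k\geq\varepsilon>0$ on an infinite set of indices. Along this set $s^k\to0$. By \eqref{step}, $y^k-x^k\to0$ along the same set, while $\|JF(y^k)-JF(x^k)\|_C\geq(1-\sigma)\varepsilon$. This is impossible if these $x^k$ are bounded, or if $JF$ is uniformly continuous on $\Lv$.
\end{proof}

We can now dispense with Assumption 1 of \cite{BCL}.

\begin{theorem}\label{t:global}
If Assumption \ref{A} holds and $\{x^k\}$ is generated by Algorithm \ref{alg} with either line search, then $\liminf_{k\to\infty}\|v(x^k)\|=0$.
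\end{theorem}

\begin{proof}
Otherwise $\vm_k\geq\varepsilon>0$ for all $k$, so $a_k\geq c^2\varepsilon$ by Proposition \ref{p:dir}(ii). Then $\sum_k\|s^k\|\leq\Delta/(c^2\varepsilon)$, and $\{x^k\}$ is bounded. Proposition \ref{p:Z} gives $a_k\to0$, a contradiction.
\end{proof}

The same estimates give the order of complexity known for gradient descent \cite{FVV,Y}.

\begin{theorem}\label{t:rate}
If Assumptions \ref{A} and \ref{B} hold and $\{x^k\}$ is generated by Algorithm \ref{alg} with either line search, then
\begin{equation*}
\sum_{k\geq0}\vm_k^{1+1/\nu}\leq\frac\Delta\gamma,\qquad \gamma=c^2\min\Big\{c^2\|v^0\|^{1-1/\nu},\ \delta\Big(\frac{(1-\sigma)c^2}{L}\Big)^{1/\nu}\Big\}.
\end{equation*}
In particular, $\vm_k=o(k^{-\nu/(1+\nu)})$, and a point with $\|v(x^k)\|\leq\varepsilon$ is reached after at most $(\Delta/\gamma)\varepsilon^{-1-1/\nu}$ iterations.
\end{theorem}

\begin{proof}
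By \eqref{step} and Assumption \ref{B},
\begin{equation}\label{slow}
\|s^k\|\geq\min\big\{a_k,\ \delta((1-\sigma)a_k/L)^{1/\nu}\big\}.
\end{equation}
Since $a_k\geq c^2\vm_k$ and $\vm_k\geq\|v^0\|^{1-1/\nu}\vm_k^{1/\nu}$, we obtain
\begin{equation}\label{Dlow}
\Delta_k\geq\gamma\,\vm_k^{1+1/\nu}.
\end{equation}
Summation proves the first claim. The others follow because $\{\vm_k\}$ is nonincreasing.
\end{proof}

Next, we study bounded sequences generated with Wolfe stepsizes. Let $\Omega$ be the compact set of accumulation points of such a sequence. The next two results hold for any method with $d^k=v^k+\beta_kd^{k-1}$ such that, for some $c_0,c_1>0$,
\begin{equation}\label{class}
h(x^k,d^k)\leq-c_0\|v^k\|^2,\qquad 0\leq\beta_k\leq c_1\max\{\beta_k^{PRP},0\}.
\end{equation}
Algorithm \ref{alg} satisfies \eqref{class} by Proposition \ref{p:dir}.

We call $\{r,\dots,t\}$, where $1\leq r\leq t$, an \emph{$\varepsilon$-block} if $\|v^k\|\geq\varepsilon$ for $r\leq k\leq t$. We show that the iterates move almost along a straight line during a late block, however long it is. The ideas of estimating $u^k-u^{k-1}$ and counting long steps are due to Gilbert and Nocedal \cite{GN}.

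\begin{lemma}\label{l:straight}
Suppose that \eqref{class} holds, the stepsizes satisfy the Wolfe conditions, and $\{x^k\}$ is bounded. Let $\varepsilon>0$. Then $\|v^k\|<\varepsilon$ for infinitely many $k$. Moreover, there are numbers $\vartheta_r\to0$ such that every $\varepsilon$-block $\{r,\dots,t\}$ with $r$ sufficiently large satisfies
\begin{equation}\label{turn}
\sum_{k=r}^t\|u^k-u^{k-1}\|\leq\vartheta_r.
\end{equation}
\end{lemma}

\begin{proof}
Put $B=\sup_k\|v^k\|$, $R=\sup_{k,l}\|x^k-x^l\|$ and $T_r=c_0\varepsilon^2/\sup_{k\geq r}a_k$. Proposition \ref{p:Z} gives $T_r\to\infty$. By \eqref{class}, $\|d^k\|\geq T_r$ on every $\varepsilon$-block starting at $r$. We also have
\begin{equation}\label{uu}
\|u^k-u^{k-1}\|\leq2\|v^k\|/\|d^k\|.
\end{equation}
This is trivial if $\beta_k=0$. Otherwise it is the inequality $\big\|y/\|y\|-z/\|z\|\big\|\leq2\|y-z\|/\|y\|$ with $y=d^k$ and $z=\beta_kd^{k-1}$.

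The Jacobian is bounded and uniformly continuous on bounded sets. Hence there are $b\geq1$ and $\lambda>0$ such that $4c_1BJ_k/\varepsilon^2$ is at most $b$ for all $k$, and at most $1$ when $\|s^{k-1}\|\leq\lambda$. Call a step \emph{long} if its length exceeds $\lambda$. Fix an integer $Q>2R/\lambda$ and put $\vartheta_r=4Bb^Q/T_r$. Let $r$ be so large that $\vartheta_r\leq1/2$; then $T_r\geq2B$.

Consider an $\varepsilon$-block $\{r,\dots,t\}$ and $r<k\leq t$. Since $\|v^k\|\leq\|d^k\|/2$, we get from \eqref{prp} and \eqref{class} that
\begin{equation*}
\|d^k\|\leq2\beta_k\|d^{k-1}\|\leq\begin{cases}\frac b2\|d^{k-1}\|,&\text{if $s^{k-1}$ is long},\\[1mm] \frac12\|d^{k-1}\|,&\text{otherwise}.\end{cases}
\end{equation*}
Suppose first that at most $Q$ of the steps $s^r,\dots,s^{t-1}$ are long. Then
\begin{equation}\label{geo}
T_r\leq\|d^t\|\leq b^Q2^{k-t}\|d^k\|\qquad(r\leq k\leq t),
\end{equation}
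and summing \eqref{uu} gives \eqref{turn}. In particular $\langle u^k,u^r\rangle\geq1/2$ on the block, so
\begin{equation*}
\sum_{k=r}^{t-1}\|s^k\|\leq2\langle x^t-x^r,u^r\rangle\leq2R<Q\lambda.
\end{equation*}
Thus fewer than $Q$ of these steps are long. A block with more than $Q$ long steps would have an initial sub-block with exactly $Q$, which we have just excluded. Therefore \eqref{turn} and \eqref{geo} hold for all $\varepsilon$-blocks starting at $r$. Finally, \eqref{geo} with $k=r$ bounds $t$ for each such $r$, which proves the first claim.
\end{proof}

\begin{proposition}\label{p:chord}
Under the hypotheses of Lemma \ref{l:straight}, suppose that $x^{k_i}\to z$ and $u^{k_i}\to u$, where $z$ is not critical. Then there are $\ell^-,\ell^+>0$ such that $z-\ell^-u$ and $z+\ell^+u$ are critical and belong to $\Omega$. In particular, every extreme point of $\operatorname{conv}(\Omega)$ is critical.
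\end{proposition}

\begin{proof}
Let $0<\varepsilon<\|v(z)\|$. By Lemma \ref{l:straight}, for large $i$ the index $k_i$ lies in a maximal $\varepsilon$-block $\{r_i,\dots,t_i\}$, and
\begin{equation*}
r_i\to\infty,\qquad\|v^{r_i-1}\|<\varepsilon,\qquad\|v^{t_i+1}\|<\varepsilon,\qquad\max_{r_i-1\leq k\leq t_i}\|u^k-u\|\to0.
\end{equation*}
Hence $x^{t_i+1}-x^{k_i}=\ell_i(u+o(1))$, where $\ell_i=\sum_{k=k_i}^{t_i}\|s^k\|$. The numbers $\ell_i$ are bounded because the iterates are. Passing to a subsequence, we find a point of the compact set $\Omega\cap\{z+\ell u:\ell\geq0\}$ at which $\|v\|\leq\varepsilon$. As $\varepsilon$ is arbitrary, this set contains a critical point, necessarily different from $z$. The same argument applied to $x^{k_i}-x^{r_i-1}$ gives $\ell^-$.
\end{proof}

\begin{remark}
Proposition \ref{p:chord} applies to the PRP+ method of \cite{GN,LP18} under sufficient descent, with no Lipschitz condition. It shows, for instance, that a bounded sequence converges whenever it has only one critical accumulation point.
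\end{remark}

We now prove the main result. Let $D$ be the diameter of $\Omega$, and let
\begin{equation*}
\omega(t)=\max\{\|JF(x)-JF(y)\|_C:\ x,y\in\Omega,\ \|x-y\|\leq t\}.
\end{equation*}
Since $\Omega$ is compact, $\omega(t)\to0$ as $t\to0$.

\begin{theorem}\label{t:window}
Suppose that Assumption \ref{A} holds and that Algorithm \ref{alg} with the standard Wolfe line search generates a bounded sequence $\{x^k\}$. Then, for every integer $N\geq1$,
\begin{equation}\label{window}
\limsup_{k\to\infty}\ \min_{0\leq j<N}\|v(x^{k+j})\|\leq\omega\Big(\frac D{N+1}\Big).
\end{equation}
In particular, for each $\varepsilon>0$ the set $\{k:\|v(x^k)\|<\varepsilon\}$ is infinite and has bounded gaps. Under Assumption \ref{B} with $\nu=1$, the right-hand side of \eqref{window} is at most $LD/(N+1)$.
\end{theorem}

\begin{proof}
Denote the left-hand side of \eqref{window} by $\varepsilon_*$, and assume that $\varepsilon_*>0$. Choose indices $k_i$ along which the upper limit is attained and such that
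\begin{equation*}
u^{k_i-1}\to u,\qquad x^{k_i+j-1}\to z_j\in\Omega\quad(0\leq j\leq N).
\end{equation*}
Then $\|v(z_j)\|\geq\varepsilon_*$ for $1\leq j\leq N$. For large $i$, the set $\{k_i,\dots,k_i+N-1\}$ is an $(\varepsilon_*/2)$-block. Lemma \ref{l:straight} gives $u^{k_i+j-1}\to u$ for $0\leq j\leq N$. Also, $a_k\to0$ by Proposition \ref{p:Z}, and $\|v^k\|\leq\max\{a_k,J_k\}$ by Proposition \ref{p:dir}(iii). Taking limits, we obtain numbers $\ell_j\geq0$ with
\begin{equation}\label{chain}
z_j-z_{j-1}=\ell_ju,\qquad\|JF(z_j)-JF(z_{j-1})\|_C\geq\varepsilon_*
\end{equation}
for $1\leq j\leq N$.

Proposition \ref{p:chord}, applied to $z_N$ and $u$, provides a critical point $z_{N+1}=z_N+\ell_{N+1}u\in\Omega$ with $\ell_{N+1}>0$. By \eqref{vlip}, relation \eqref{chain} holds for $j=N+1$ as well. Since
\begin{equation*}
\ell_1+\dots+\ell_{N+1}=\|z_{N+1}-z_0\|\leq D,
\end{equation*}
some $\ell_j$ is at most $D/(N+1)$. For this $j$, \eqref{chain} gives \eqref{window}. The statement on gaps follows by choosing $N$ with $\omega(D/(N+1))<\varepsilon$.
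\end{proof}

With Armijo stepsizes, the lower limit can be replaced by a limit. Part (iii) below applies in particular under the assumptions of \cite[Theorem 4.2]{BCL}.

\begin{theorem}\label{t:armijo}
Suppose that Assumption \ref{A} holds and $\{x^k\}$ is generated by Algorithm \ref{alg} with the Armijo line search. Then:
\begin{enumerate}
\item[\rm(i)] every accumulation point of $\{x^k\}$ is critical;
\item[\rm(ii)] $\|v(x^k)\|\to0$ if $\{x^k\}$ is bounded or $JF$ is uniformly continuous on $\Lv$;
\item[\rm(iii)] under Assumption \ref{B} with $\nu=1$,
\begin{equation*}
\sum_{k\geq0}\|v(x^k)\|^2\leq\Big(\max\Big\{1,\frac L{\delta(1-\sigma)}\Big\}+L^2\Big)\Delta.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\|s^k\|\leq a_k$, we have $\|s^k\|^2\leq\Delta_k$, so $s^k\to0$. Hence $J_k\to0$ along every subsequence on which $\{x^k\}$ is bounded, and along the whole sequence if $JF$ is uniformly continuous on $\Lv$. The same is true of $a_k$ by Proposition \ref{p:Z}. Now (i) and (ii) follow from Proposition \ref{p:dir}(iii).

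For (iii), \eqref{slow} gives $a_k^2\leq\max\{1,L/(\delta(1-\sigma))\}\Delta_k$, and we have $J_k^2\leq L^2\Delta_{k-1}$. It remains to sum $\|v^0\|^2=a_0^2$ and $\|v^k\|^2\leq a_k^2+J_k^2$ for $k\geq1$.
\end{proof}

Finally, let $F$ be \emph{$K$-convex}, that is, $JF(x)(z-x)\preceq_KF(z)-F(x)$ for all $x,z$. Put
\begin{equation*}
Z=\{z\in\R^n:F(z)\preceq_KF(x^k)\text{ for all }k\}.
\end{equation*}
Every accumulation point belongs to $Z$, so $Z\neq\emptyset$ is necessary for convergence of the iterates. For steepest descent it is also sufficient, by a quasi-Fej\'er argument \cite{GS}. To use that argument here, we bound the contribution of the earlier directions in terms of the decrease that remains to be made.

\begin{theorem}\label{t:convex}
Suppose that Assumption \ref{A} holds, $F$ is $K$-convex, and $\{x^k\}$ is generated by Algorithm \ref{alg} with the Armijo line search. If $Z\neq\emptyset$, then $\{x^k\}$ converges to a $K$-weak Pareto point. If, in addition, Assumption \ref{B} holds with $\nu=1$, then $\vm_k=O(1/k)$.
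\end{theorem}

\begin{proof}
Fix $z\in Z$, and put $R_k=\sum_{j\geq k}\Delta_j>0$ and $H_k=\max_{j\leq k}\|x^j-z\|$. Summing \eqref{dec} gives $F(z)-F(x^k)\preceq_K-\rho R_ke$. By \eqref{hv} and convexity,
\begin{equation}\label{cvx}
\langle v^k,z-x^k\rangle\geq-\phi(F(z)-F(x^k))\geq\bar\rho R_k.
\end{equation}
Since $\{R_k\}$ is decreasing and $\{H_k\}$ is nondecreasing, it follows that
\begin{equation}\label{vR}
\vm_k\geq\bar\rho R_k/H_k.
\end{equation}
Proposition \ref{p:dir}(ii) and $\|s^k\|^2\leq\Delta_k\leq R_k$ now yield
\begin{equation*}
\|p^k\|\,\|s^k\|\leq E_k:=\frac{H_k}{c\bar\rho\sqrt{R_k}},
\end{equation*}
and $\{E_k\}$ is nondecreasing. By \eqref{rec} and \eqref{cvx},
\begin{equation*}
\langle p^k,x^{k+1}-z\rangle\leq\eta_k\langle p^{k-1},x^k-z\rangle+E_k,
\end{equation*}
where the first term on the right is absent for $k=0$. Since $0\leq\eta_k\leq1-c$, induction gives $\langle p^k,x^{k+1}-z\rangle\leq E_k/c$.

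Now $s^k=\alpha_k\|v^k\|^2p^k$, and $\alpha_k\|v^k\|^2\leq\Delta_k/c$ by Proposition \ref{p:dir}(i). Therefore
\begin{equation}\label{fejer}
\|x^{k+1}-z\|^2-\|x^k-z\|^2\leq2\langle s^k,x^{k+1}-z\rangle\leq2H_k\xi_k,\qquad\xi_k=\frac{\Delta_k}{c^3\bar\rho\sqrt{R_k}}.
\end{equation}
The series $\sum_k\xi_k$ converges, because $\Delta_k/\sqrt{R_k}\leq2(\sqrt{R_k}-\sqrt{R_{k+1}})$. From \eqref{fejer} we get $H_{k+1}\leq H_k+\xi_k$, so $\{H_k\}$ is bounded. Then \eqref{fejer} shows that $\|x^k-z\|$ converges, for every $z\in Z$. Taking for $z$ an accumulation point, we conclude that $x^k\to z$. This point is critical by Theorem \ref{t:armijo}(i), and hence is a $K$-weak Pareto point by convexity.

Under Assumption \ref{B} with $\nu=1$, \eqref{Dlow} and \eqref{vR} give $R_k-R_{k+1}\geq\gamma'R_k^2$ for some $\gamma'>0$. Thus $1/R_{k+1}\geq1/R_k+\gamma'$ and $R_k=O(1/k)$. The rate follows from $k\gamma\,\vm_{2k}^2\leq R_k$, which is a consequence of \eqref{Dlow}.
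\end{proof}

\section{Examples}

In this section, we show that the constant in Theorem \ref{t:window} and the exponent in Theorem \ref{t:armijo}(iii) cannot be improved. In the first construction we prescribe gradients along a nearly periodic orbit and then interpolate. This is a familiar way of building examples for descent methods; see \cite{Powell} and, for interpolation by bump functions, \cite{DFP}.

\begin{theorem}\label{t:sharp}
Let $\mu>2$, $0<\rho<\sigma<1$, $N\geq1$ and $0<\xi<1$. Take $K=\R^2_+$ and $e=(1,1)^\top$. There are a bounded $C^\infty$ map $F:\R^4\to\R^2$ with $L$-Lipschitz Jacobian and a bounded sequence generated by Algorithm \ref{alg} with standard Wolfe stepsizes such that
\begin{equation}\label{sharp}
\limsup_{k\to\infty}\ \min_{0\leq j<N}\|v(x^{k+j})\|\geq(1-\xi)\frac{LD}{N+1}>0.
\end{equation}
For $N=1$, the same holds with a scalar function on $\R^3$ and strong Wolfe stepsizes.
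\end{theorem}

\begin{proof}
Fix $\lambda>1$ and $M\geq1$, to be chosen at the end, and put $L=\lambda^3$ and $\kappa=\sigma c\in(0,1)$. We identify $\R^4$ with $\R^2\times\R^2$.

\emph{Step 1. A model function.} Put $\theta_j=\lambda(j-1)$ for $1\leq j\leq N$, and define vectors in $\R^2$ by
\begin{equation*}
G_0^\pm=\pm(0,M),\qquad G_j^\pm=(1,0)\pm(\theta_j,M)\ \ (1\leq j\leq N),\qquad G_{N+1}^\pm=\pm(\theta_N,M).
\end{equation*}
For each sign, the first coordinates of consecutive vectors differ by at most $\lambda$. Hence there are compactly supported $C^\infty$ functions $b_\pm$ with $|b_\pm'|\leq\lambda^2$ such that $b_\pm(j)$ is the first coordinate of $G_j^\pm$ for $0\leq j\leq N+1$. Let
\begin{equation*}
g_\pm(x)=\frac12\int_{x_1-x_3}^{x_1+x_3}b_\pm(t)\,dt\pm M^2\sin(x_4/M).
\end{equation*}
These functions and their gradients are bounded. The eigenvalues of $\nabla^2g_\pm(x)$ are $b_\pm'(x_1+x_3)$, $-b_\pm'(x_1-x_3)$, $0$ and $\mp\sin(x_4/M)$, so $\|\nabla^2g_\pm\|\leq\lambda^2$. For all $t\in\R$,
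\begin{equation}\label{model}
g_\pm(j,t,0,0)=0,\qquad\nabla g_\pm(j,t,0,0)=(0,G_j^\pm)\qquad(0\leq j\leq N+1).
\end{equation}
The segment $[G_j^+,G_j^-]$ contains the origin for $j=0$ and $j=N+1$. For $1\leq j\leq N$, its element of least norm is $-V_j$, where
\begin{equation*}
V_j=\frac{M^2}{M^2+\theta_j^2}\Big(-1,\frac{\theta_j}M\Big),\qquad\|V_j\|^2=\frac{M^2}{M^2+\theta_j^2}.
\end{equation*}
A direct computation gives
\begin{equation}\label{GV}
\langle G_j^\pm,V_l\rangle=\|V_l\|^2\big(-1\pm\lambda(l-j)\big)\qquad(1\leq j,l\leq N).
\end{equation}

\emph{Step 2. Gradients and directions.} Let $i\geq i_0$, where $i_0$ is large. All constants implied by $O(\cdot)$ are independent of $i$ and $i_0$. Put $P_i=(0,1/i)$ for even $i$ and $P_i=(N+1,1/i)$ for odd $i$. Write $P_{i+1}-P_i=(N+1)\ell_iq_i$, with $\ell_i>0$ and $\|q_i\|=1$. Then $\ell_i\to1$ and $\langle q_i,q_{i+1}\rangle<0$. The first coordinate of $P_i+j\ell_iq_i$ is $\bar j$, where $\bar j=j$ for even $i$ and $\bar j=N+1-j$ for odd $i$.

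For $0\leq j\leq N$, we give the label $(i,j)$ to the iteration $k=(i-i_0)(N+1)+j$, and we read $(i,N+1)$ as $(i+1,0)$. We prescribe the gradients of the two objectives at these iterations to be
\begin{equation*}
\Gamma_{i,0}^\pm=(-\kappa^iq_i,G_{\bar0}^\pm),\qquad\Gamma_{i,j}^\pm=(\kappa^{i+1}q_i,G_{\bar j}^\pm)\quad(1\leq j\leq N).
\end{equation*}
These data determine the functions $h_{i,j}(d)=\max_\pm\langle\Gamma_{i,j}^\pm,d\rangle$, the steepest descent directions
\begin{equation*}
v_{i,0}=(\kappa^iq_i,0),\qquad v_{i,j}=(-\kappa^{i+1}q_i,V_{\bar j})\quad(1\leq j\leq N),
\end{equation*}
and, through \eqref{rec}, the directions $p_{i,j}$. The proof of Proposition \ref{p:dir}(i) shows that $h_{i,j}(p_{i,j})\leq-c$. By \eqref{GV}, for large $i_0$ the signs tested in \eqref{rec} are
\begin{align*}
h_{i-1,N}(v_{i,0})&=\kappa^{2i}\langle q_{i-1},q_i\rangle<0\qquad(i>i_0),\\
h_{i,0}(v_{i,1})&=\kappa^{2i+1}+|\langle G_{\bar0}^+,V_{\bar1}\rangle|>0,\\
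h_{i,j-1}(v_{i,j})&=-\kappa^{2i+2}+(\lambda-1)\|V_{\bar j}\|^2>0\qquad(2\leq j\leq N).
\end{align*}
Thus $\beta_k=0$ exactly at the iterations $(i,0)$, and $p_{i,0}=(\kappa^{-i}q_i,0)$.

We claim that
\begin{equation}\label{pform}
p_{i,j}=(\pi_{i,j}\kappa^{-i}q_i,W_{i,j}),\qquad0<\pi_{i,j}\leq1,\quad1/\pi_{i,j}=O(1),\quad W_{i,j}=O(1),
\end{equation}
where $W_{i,j}$ is a nonnegative combination of $V_{\bar1},\dots,V_{\bar j}$. This holds for $j=0$. If it holds for $j-1$, where $1\leq j\leq N$, then
\begin{equation}\label{c1}
h_{i,j}(p_{i,j-1})=\kappa\pi_{i,j-1}+\max_\pm\langle G_{\bar j}^\pm,W_{i,j-1}\rangle=O(1).
\end{equation}
So the coefficient $\eta_{i,j}$ in \eqref{rec} is bounded away from zero, and
\begin{equation*}
\pi_{i,j}=\eta_{i,j}\pi_{i,j-1}-\frac{\kappa^{2i+1}}{\|v_{i,j}\|^2},\qquad W_{i,j}=\eta_{i,j}W_{i,j-1}+\frac{V_{\bar j}}{\|v_{i,j}\|^2}.
\end{equation*}
Since $\|v_{i,j}\|\geq\|V_{\bar j}\|>0$, the claim follows for large $i_0$.

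The nonzero integers $\bar l-\bar j$, for $1\leq l<j$, all have the same sign. Choosing that sign in \eqref{GV} shows that the maximum in \eqref{c1} is nonnegative. Hence $h_{i,j}(p_{i,j-1})>0$ for $1\leq j\leq N$. For the remaining step we have
\begin{equation}\label{c2}
h_{i+1,0}(p_{i,N})=-\kappa\pi_{i,N}\langle q_{i+1},q_i\rangle+|\langle G_{\overline{N+1}}^+,W_{i,N}\rangle|>0.
\end{equation}
The prescribed data therefore satisfy \eqref{curv} at every iteration.

\emph{Step 3. Iterates and values.} Define the steps by
\begin{equation*}
x_{i,j+1}-x_{i,j}=\ell_i\kappa^i\pi_{i,j}^{-1}p_{i,j}=(\ell_iq_i,O(\kappa^i)).
\end{equation*}
Their last two coordinates are summable. We start from $x_{i_0,0}=(P_{i_0},X)$, with $X$ chosen so that the last two coordinates of the iterates tend to zero. Then
\begin{equation}\label{xij}
x_{i,j}=(P_i+j\ell_iq_i,\ O(\kappa^i)).
\end{equation}
By \eqref{pform}, $h_{i,j}(p_{i,j})=O(1)$. Thus the positive numbers $\Delta_{i,j}=-h_{i,j}(x_{i,j+1}-x_{i,j})$ are $O(\kappa^i)$. Let $\varphi_{i,j}=O(\kappa^i)$ be their sum over iteration $(i,j)$ and all later ones. If both objectives take the value $\varphi_{i,j}$ at $x_{i,j}$, then \eqref{dec} holds at every iteration, because $\rho<1$.

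\emph{Step 4. Interpolation.} Put $r_i=1/(8(N+1)i^2)$. The second coordinate decreases by at least $4r_i$ from $x_{i,j}$ to $x_{i,j+1}$. Hence the closed balls with centres $x_{i,j}$ and radii $r_i$ are pairwise disjoint. Let $\psi$ be a $C^\infty$ function supported in the unit ball and equal to $1$ near the origin. Define
\begin{align*}
A_{i,j}^\pm(x)&=\varphi_{i,j}-g_\pm(x_{i,j})+\langle\Gamma_{i,j}^\pm-\nabla g_\pm(x_{i,j}),x-x_{i,j}\rangle,\\
f_\pm(x)&=g_\pm(x)+\sum_{i\geq i_0}\sum_{j=0}^N\psi\Big(\frac{x-x_{i,j}}{r_i}\Big)A_{i,j}^\pm(x).
\end{align*}
By \eqref{model} and \eqref{xij}, the value and the gradient of $A_{i,j}^\pm$ at $x_{i,j}$ are $O(\kappa^i)$. For each fixed $l\geq0$, the derivatives of order $l$ of the term $(i,j)$ are therefore $O(\kappa^ii^{2l})$, uniformly in $x$. So the series converges uniformly with all its derivatives, and $f_\pm$ are bounded $C^\infty$ functions. For large $i_0$, the Hessian of the sum has norm at most $\lambda^3-\lambda^2$, so $\nabla f_\pm$ are $L$-Lipschitz.

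Since $f_\pm(x_{i,j})=\varphi_{i,j}$ and $\nabla f_\pm(x_{i,j})=\Gamma_{i,j}^\pm$, the sequence is generated by Algorithm \ref{alg} with Wolfe stepsizes for $F=(f_+,f_-)$. Its accumulation points are $(j,0,0,0)$ for $0\leq j\leq N+1$. Thus $D=N+1$ and $LD/(N+1)=\lambda^3$. The iterations $(i,1),\dots,(i,N)$ show that the left-hand side of \eqref{sharp} is at least $M/(M^2+\theta_N^2)^{1/2}$. Taking $\lambda$ close to $1$ and $M$ large proves \eqref{sharp}.

\emph{Step 5. The scalar case.} If $N=1$, then $\theta_1=0$ and $V_1=(-1,0)$. The fourth coordinates of all iterates and directions vanish, and $-v_{i,j}$ agrees with both $\Gamma_{i,j}^+$ and $\Gamma_{i,j}^-$ in the first three coordinates. Hence the same sequence is generated for the scalar function $f_+(x_1,x_2,x_3,0)$. The quantities \eqref{c1} and \eqref{c2} now lie in $(0,\kappa]$. Since $\kappa=\sigma c\leq\sigma|h_{i,j}(p_{i,j})|$ for all $(i,j)$, the strong Wolfe conditions hold.
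\end{proof}

In the second example the method reduces to steepest descent, for which the sharpness of the order $\varepsilon^{-2}$ is due to Cartis, Gould and Toint \cite{CGT}.

\begin{example}
Let $1<q<2$, and define $t>0$ by $(1+t)(q-1)=1$. Apply Algorithm \ref{alg} with the Armijo line search to $f(x)=(1+x^2)^{-t/2}$ on $\R$, starting from $x^0=1$. Assumptions \ref{A} and \ref{B} hold with $\nu=1$. On $[1,\infty)$, the derivative $f'$ is negative and $|f'|$ decreases. Hence $\beta_k=0$, $\tau_k=1$ and $0<x^{k+1}-x^k\leq|f'(x^k)|=\vm_k$. Theorem \ref{t:global} gives $x^k\to\infty$. Therefore
\begin{equation*}
\sum_{k\geq0}\vm_k^q\geq\sum_{k\geq0}|f'(x^k)|^{q-1}(x^{k+1}-x^k)\geq\int_1^\infty|f'(x)|^{q-1}dx=\infty.
\end{equation*}
So the exponent $2$ cannot be lowered in Theorem \ref{t:armijo}(iii), or in Theorem \ref{t:rate} with $\nu=1$.
\end{example}

\section{Conclusion}

We have shown that the MPRP method of \cite{BCL} is globally convergent for every ordering cone and every continuously differentiable objective for which $\phi\circ F$ is bounded below. With Wolfe stepsizes and bounded iterates, nearly critical points recur with bounded gaps, and in the Lipschitz case the bound $LD/(N+1)$ over $N$ consecutive iterates is optimal. With Armijo stepsizes all accumulation points are critical, and on convex problems the iterates converge exactly when some point dominates them all. We have not settled whether the iterates also converge on convex problems with Wolfe stepsizes.

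\end{document}
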